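# The Optimal Error Rate for Identifiable Instances with Noisy Categorical Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a labeling of an $n$-node graph with $k$ categories can be recovered from noisy node labels and from equality tests on the edges that fail with probability $p$. We adopt the assumption of Heidari et al. (2019) that noiseless tests would determine the labeling up to a permutation of the categories. For $k=2$, this assumption gives Hamming error $\tilde O(pn)$. For every $k\ge3$ and constant node noise, we prove that the optimal error over all graphs is $\Theta(\min\{1,k\sqrt p\}\,n)$. Thus the dependence on $k$ is linear rather than logarithmic, and the dependence on $p$ is a square root. We also determine the rate for graphs of bounded treewidth, and show that exact correlation clustering recovers the edge signs at the optimal rate.

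## 1 INTRODUCTION

Many inference tasks offer two kinds of evidence about the hidden labels of a graph. Each node carries an unreliable label, and each edge carries a noisy test of whether its endpoints agree. *Statistical recovery* asks for a labeling with few wrong nodes, that is, with low *Hamming error*. Throughout, $n$ is the number of nodes, $k$ the number of categories, and $p$ the edge noise.

For $k=2$, Globerson et al. (2015) found the rate $\Theta(p^2n)$ for grids. Foster et al. (2018) obtained $\tilde O(pn)$ for trees, and hence for all connected graphs. Connectivity is exactly the condition under which noiseless edges determine a binary labeling up to a global flip. So whenever the edge tests suffice without noise, noise $p$ costs at most about $pn$ errors.

Motivated by data cleaning, Heidari et al. (2019) extended the model to $k$ categories. Their Section 3 assumes the analogous condition: noiseless edges determine the labeling up to a permutation of the categories. We call such a labeling *identifiable*. They state the bound $\tilde O(\log k\cdot pn)$ for trees, and $\tilde O(k\log k\cdot p^{\lceil\Delta/2\rceil}n)$ for graphs of low treewidth and maximum degree $\Delta$. We ask for the best bounds that identifiability permits.

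Other work on this model treats binary labels (Bello and Honorio, 2019; Lee et al., 2021; Ke and Honorio, 2023; Zheng and Honorio, 2026). Makarychev et al. (2015) recover many clusters from noisy edges under expansion and regularity assumptions. A gap between two and three clusters is known in a noiseless setting, where exact recovery of three clusters needs $\Omega(n^2)$ non-adaptive pair queries (see Black et al., 2024). We know of no earlier result showing that identifiability suffices for recovery on all graphs when $k\ge3$, or that the binary rate fails under it.

**Problem and Challenges** A negative edge excludes only one category, so a label may be determined only by many edges acting together. Which edges do so depends on the labeling. One therefore cannot pass to a spanning tree. Counting the corrupted edges gives an error of order $p|E|\log(1/p)$, which says nothing on dense graphs. A lower bound has the opposite difficulty: it needs many labelings that are hard to tell apart, although each is determined by its own edge signs.

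**Contributions** Let $k\ge3$ and let the node noise be constant.

First, we construct identifiable instances on which every algorithm makes $\Omega(\min\{1,k\sqrt p\}\,n)$ errors, and we prove a matching upper bound for every graph (Theorem 1). No logarithmic factors separate the two. In particular, a vanishing fraction of errors can be guaranteed if and only if $k^2p\to0$.

Second, we show that exact correlation clustering gets $O(k\sqrt p\,n+1)$ edge signs wrong, however many edges the graph has (Theorem 2). This is also optimal.

Finally, for fixed $k$ we find the rate $\tilde\Theta(\min\{wp,\sqrt p\}\,n)$ at treewidth $w\ge6k$. For small $p$ the exact order is $wp\log(1/p)\,n$ (Theorem 3). A variant of the construction shows that the bound with exponent $\lceil\Delta/2\rceil$ quoted above is false even for identifiable instances.

The results are information-theoretic. We do not claim that our estimators run in polynomial time.

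## 2 PRELIMINARIES

Let $G=(V,E)$ have $n$ nodes and $m$ edges. A labeling $y\in[k]^V$ has *signs* $M(y)\in\{\pm1\}^E$, where $M_{uv}(y)=+1$ exactly when $y_u=y_v$. We write $d$ for Hamming distance and $h$ for binary entropy. Logarithms are natural unless a base is shown. We assume $k\ge3$ and $0<p,q\le1/2$.

**Uniform Noise Model** Let $Y$ be the ground truth and $M=M(Y)$. Each edge is *bad* with probability $p$. We observe $X_e=-M_e$ on bad edges and $X_e=M_e$ on the others. At each node we observe $Z_v\sim Q(\cdot\mid Y_v)$, where $Q(a\mid a)=1-q$ and $Q(z\mid a)=q/(k-1)$ for $z\ne a$. All noise is independent. For $a\ne a'$,

$$\sum_z\min\{Q(z\mid a),Q(z\mid a')\}=\frac{kq}{k-1}\ge q.\tag{1}$$

**Definition 1.** A labeling $Y$ is *identifiable* on $G$ if every $y\in[k]^V$ with $M(y)=M(Y)$ equals $\sigma\circ Y$ for some permutation $\sigma$ of $[k]$.

**Statistical Recovery** The optimal error on $G$ is

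$$R(G)=\min_{\hat Y}\ \max_{Y\text{ identifiable}}\ \mathbb E\,d\big(\hat Y(X,Z),Y\big),$$

and is zero if no labeling is identifiable. The algorithm knows $G,k,p,q$ and may be randomized. Returning $Z$ gives $R(G)\le qn$.

By the minimax theorem for finite games, $R(G)$ is the largest Bayes error over priors on identifiable labelings. Our lower bounds choose a prior and apply Le Cam's two-point inequality: for any pseudometric $\Lambda$ and weights $\mu,\mu'\ge0$,

$$\mu\,\Lambda(\hat y,y)+\mu'\Lambda(\hat y,y')\ge\min\{\mu,\mu'\}\,\Lambda(y,y').\tag{2}$$

## 3 APPROACH OVERVIEW

The square root already appears with three categories. Take a biclique $K_{D,D}$ whose left nodes are restricted to $\{1,3\}$ and whose right nodes are restricted to $\{2,3\}$. Give label 3 to one node on each side. There is then one positive edge, and it determines every label. However, this edge has $D^2$ possible positions on only $2D$ nodes. When $D\approx p^{-1/2}$, a bad edge is likely to imitate it. This causes a constant number of errors per $p^{-1/2}$ nodes.

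To gain a factor of $k$, we let each group of nodes take part in $\Omega(k)$ bicliques, each with its own special category. The bicliques do not interfere provided those sharing a category form an induced matching.

For the upper bound, we reveal the true signs one at a time and predict each from the earlier ones. The failures of confident predictions can all be described by giving the labels of their endpoints. This description is cheap, so such failures must be rare. That bounds the entropy of $M$ given $X$. The node observations then convert low entropy into low Hamming error.

Complete proofs are in Sections 7 and 8.

## 4 RECOVERY IN TREES

We begin with the conversion from entropy to error, which holds on every graph. It plays the role of the excess risk bound of Foster et al. (2018). Its proof is the minimum description length argument of Barron and Cover (1991).

**Lemma 1.** *For every graph, $R(G)\le24\big(\max H(M\mid X)+\log k!\big)$, where the maximum is over priors on identifiable labelings.*

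Trees show why some assumption on the labeling is needed.

**Proposition 1.** *Let $G$ be a tree.*

*(i) If all labelings are allowed, every algorithm has worst-case expected error at least $qn/4$, even with noiseless edges.*

*(ii) For identifiable labelings, $R(G)\le24\log(n\cdot k!)$.*

By (i), the bound $\tilde O(\log k\cdot pn)$ cannot hold for all labelings of a tree. By (ii), identifiable labelings of a tree are easy at any edge noise. The cost of edge noise appears only on graphs with cycles.

## 5 RECOVERY IN GENERAL GRAPHS

### 5.1 Hard Instances from Induced Matchings

We use a standard device from coloring reductions (Garey et al., 1976). The *palette* is a clique $r_1,\dots,r_k$. Another node *has list* $L\subseteq[k]$ if it is joined to every $r_a$ with $a\notin L$.

In all our ground truths, $r_a$ has label $a$ and every other node has a label from its list. Thus all edges at the palette are negative. Any labeling with the same signs can be *normalized* by a permutation so that $r_a$ has label $a$, and it then respects all lists. We may add nodes with list $\{1\}$ to reach a prescribed $n$ without affecting any argument below.

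Let $B$ be a bipartite graph with sides $U_1,U_2$ and edge set $F$. Let $c:F\to\{3,\dots,k\}$ be a coloring whose classes are *induced matchings*: two edges of the same color are disjoint, and no edge of $B$ joins them. The study of such graphs goes back to Ruzsa and Szemerédi (1978). For an integer $D\ge2$, build $B[D]$ from a palette as follows.

1. Replace each $x\in U_i$ by a set $V_x$ of $D-1+\deg(x)$ nodes, each with list $L_x=\{i\}\cup\{c(f):f\ni x\}$.
2. For each $xx'\in F$, join all of $V_x$ to all of $V_{x'}$.

A *configuration* chooses, for each $x$, an injection $\iota_x$ from the edges at $x$ into $V_x$. Its labeling gives $\iota_x(f)$ the label $c(f)$. The other nodes of $V_x$ get label $i$, where $x\in U_i$.

**Lemma 2.** *The labeling of every configuration is identifiable.*

**Lemma 3.** *Let $\theta=(D-1)^2p(1-p)^{D^2-1}$. Under a uniformly random configuration, every algorithm mislabels at least $\theta q^4|F|$ nodes in expectation. Every estimator of $M$ gets at least $\theta q^4|F|$ signs wrong in expectation.*

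### 5.2 The Entropy of the Edge Signs

Let $Y$ have any distribution on $[k]^V$, and list its signs as $M_1,\dots,M_m$ in any fixed order. Let $\hat M_i$ be a most likely value of $M_i$ given $M_{<i}$, and put

$$\varepsilon_i=\Pr(M_i\ne\hat M_i\mid M_{<i})\le1/2.$$

Call edge $i$ a *$\delta$-surprise* if $\varepsilon_i\le\delta$ and $M_i\ne\hat M_i$. The expected number of $\delta$-surprises is

$$t(\delta)=\sum_i\mathbb E\big[\varepsilon_i\mathbf 1\{\varepsilon_i\le\delta\}\big].$$

The trivial bound is $t(\delta)\le m\delta$. The next lemma removes the dependence on $m$. Its proof is in the spirit of sample compression (Littlestone and Warmuth, 1986).

**Lemma 4 (Surprise lemma).** *For every $\delta>0$, we have $t(\delta)\le kn\sqrt\delta/\log2$.*

**Lemma 5.** *For every graph and every distribution of $Y$, we have $H(M\mid X)\le19\,k\sqrt p\,n$.*

### 5.3 The Optimal Rate

**Theorem 1 (Main Theorem).** *Every graph on $n$ nodes satisfies*

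$$R(G)\le456\,k\sqrt p\,n+24\log k!.$$

*For every $n\ge2^{k+1}/\sqrt p$, some connected graph on $n$ nodes satisfies*

$$R(G)\ge10^{-3}q^4\min\{1,k\sqrt p\}\,n.$$

*Hence, for such $n$ and fixed $q$, we have $\max_GR(G)=\Theta(\min\{1,k\sqrt p\}\,n)$, uniformly in $k$ and $p$.*

**Proof Sketch** The upper bound combines Lemmas 1 and 5. For the lower bound, take $D\approx p^{-1/2}$ and let $B$ consist of hypercubes of dimension about $k/2$. Each node of $B$ accounts for $O(D+k)$ nodes of $B[D]$ and, by Lemma 3, for $\Omega(q^4k)$ errors.

A large minimum cut does not help. Replacing each palette node by $\lambda$ mutually adjacent copies makes the graph $\lambda$-connected and leaves Lemmas 2 and 3 unchanged.

The exponential requirement on $n$ can also be relaxed. Fischer et al. (2002) construct $N$-node graphs with $N^{\Omega(1/\log\log N)}$ disjoint induced matchings of size $\Omega(N)$. Keep $k-2$ of these matchings and let $B$ consist of copies of the bipartite double cover. This gives the same rate for $n\ge k^{O(\log\log k)}/\sqrt p$.

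### 5.4 Discussion on Correlation Clustering

Heidari et al. begin by clustering the nodes according to the edge observations. When this step is solved exactly on the whole graph, it recovers the signs at the optimal rate. Identifiability is not needed.

**Theorem 2.** *Let $p\le1/8$, let $G$ and $Y$ be arbitrary, and let $\bar Y\in[k]^V$ minimize $d(M(\bar Y),X)$. Then*

$$\mathbb E\,d\big(M(\bar Y),M(Y)\big)\le9k\sqrt p\,n+6.$$

*For $p\le k^{-2}$ and $n\ge2^{k+1}/\sqrt p$, there is a graph on which every estimator gets at least $10^{-3}q^4k\sqrt p\,n$ signs wrong in worst-case expectation, even if it also sees $Z$.*

### 5.5 Bounds for Low Treewidth Graphs

Let $R_w(n)$ be the maximum of $R(G)$ over $n$-node graphs of treewidth at most $w$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold for $w\ge6k$ and all $n\ge n_0(k,p,q,w)$.*

*(i) We have*

$$c_0q^4\min\{wp,\sqrt p\}\,n\ \le\ R_w(n)\ \le\ 24\min\{w\,h(p),\,19k\sqrt p\}\,n+24\log k!.$$

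*(ii) If $w\le p^{-1/(70\log(k/q))}$, then*

$$R_w(n)\ge c_0\,\frac{wp\log(1/p)}{\log(k/q)}\,n.$$

For fixed $k$ and $q$, the bounds in (i) differ by a factor $O(\log(1/p))$. In the range of (ii), the rate is exactly $\Theta(wp\log(1/p)\,n)$.

Bounding the degree as well does not produce a higher power of $p$. Let $B$ be a perfect matching of color 3 and let $D=2$. Give each resulting 4-cycle its own palette, and join corresponding nodes of consecutive palettes. These new edges are positive and force the palettes to agree, so Lemmas 2 and 3 still apply. The graph has treewidth at most $2k+3$ and maximum degree $3\le\Delta\le k+5$, while

$$R(G)\ge\frac{q^4p\,n}{8(k+4)}.$$

For fixed $k,q$ and $p=n^{-1/4}$, this contradicts the bound $\tilde O(k\log k\cdot p^{\lceil\Delta/2\rceil}n)$.

## 6 CONCLUSION

Identifiability suffices for statistical recovery on every graph. The best possible guarantee changes from about $pn$ with two categories to $\min\{1,k\sqrt p\}\,n$ with three or more. We have not determined the exact dependence on the node noise, or the rate when $n$ is only polynomial in $k$ and $1/p$. It also remains open which identifiable instances admit the optimal rate in polynomial time.

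## 7 ANALYSIS FOR TREES

### 7.1 Proof of Lemma 1

Fix a prior on identifiable labelings. Then $H(Y\mid M)\le\log k!$, so

$$H(Y\mid X)\le H(M\mid X)+\log k!.$$

By the minimax theorem, it suffices to find an estimator with Bayes error at most $24H(Y\mid X)$.

For $a\ne a'$, put

$$\beta=\sum_z\sqrt{Q(z\mid a)Q(z\mid a')}=1-\Big(\sqrt{1-q}-\sqrt{q/(k-1)}\Big)^2.$$

Since $k\ge3$ and $q\le1/2$, we have $\log(1/\beta)\ge1-\beta\ge(\sqrt{1/2}-1/2)^2>1/24$.

Condition on $X$, and let $\mu$ be the conditional law of $Y$. Write $Q(Z\mid y)=\prod_vQ(Z_v\mid y_v)$, and choose $\hat Y$ to maximize $\mu(y)\sqrt{Q(Z\mid y)}$. For every $y$,

$$\mu(y)\,\beta^{-d(\hat Y,y)}\le\sum_{y'}\mu(y')\,\beta^{-d(y',y)}\sqrt{\frac{Q(Z\mid y')}{Q(Z\mid y)}},$$

because the term $y'=\hat Y$ is already at least the left side.

Given $X$ and $Y=y$, the square root has expectation $\beta^{d(y',y)}$. The right side therefore has expectation 1. Jensen's inequality gives

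$$\log(1/\beta)\,\mathbb E[d(\hat Y,y)\mid X,Y=y]\le\log(1/\mu(y)).$$

Averaging over $X$ and $Y$ proves the lemma. ∎

### 7.2 Proof of Proposition 1

(i) Give the smaller side of the bipartition label 3. Label the other nodes independently and uniformly from $\{1,2\}$. All signs are negative, so $Z_v$ is the only observation that depends on the random label $Y_v$. By (1) and (2), each of these nodes is mislabeled with probability at least $q/2$. There are at least $n/2$ of them.

(ii) Suppose $Y$ has at least two negative edges. Contracting the positive edges leaves a tree with at least three nodes. This tree has proper colorings with exactly two and with exactly three colors. Both induce the signs of $Y$, and they cannot both be permutations of $Y$.

An identifiable labeling thus has at most one negative edge. So $M$ takes at most $n$ values, and Lemma 1 applies. ∎

## 8 ANALYSIS FOR GENERAL GRAPHS

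### 8.1 Proof of Lemma 2

For $f=xx'\in F$, we have

$$L_x\cap L_{x'}=\{c(f)\}.\tag{3}$$

Indeed, labels 1 and 2 belong to opposite sides. Any other common label besides $c(f)$ would color two edges joined by $f$, which is excluded.

The colors of the edges at $x$ are distinct, so exactly one node of $V_x$ has label $c(f)$. The same holds for $V_{x'}$. Hence the only positive edge between these sets is $\iota_x(f)\iota_{x'}(f)$.

Now take a normalized labeling with the same signs. By (3), both ends of that positive edge have label $c(f)$. Let $x\in U_i$, and let $v\in V_x$ lie outside the image of $\iota_x$. For every $f=xx'$, a negative edge joins $v$ to $\iota_{x'}(f)$, so $v$ does not have label $c(f)$. The only label left in its list is $i$. ∎

### 8.2 Proof of Lemma 3

Since we are bounding a Bayes error, we may assume that the algorithm is deterministic. For $f=xx'$, define the pseudometric

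$$\Lambda_f(\hat y,y)=\sum_{v\in V_x\cup V_{x'}}\big|\mathbf 1\{\hat y_v=c(f)\}-\mathbf 1\{y_v=c(f)\}\big|.$$

Colors at a node of $B$ are distinct, so a mislabeled node contributes to at most two of these sums. Thus $\sum_f\Lambda_f\le2d$.

Fix $f=xx'$ and condition on the whole configuration except $\iota_x(f)$ and $\iota_{x'}(f)$. The pair $e=(\iota_x(f),\iota_{x'}(f))$ is then uniform on $A\times A'$, where $A\subseteq V_x$ and $A'\subseteq V_{x'}$ each have $D$ nodes. Let $Y^e$ be the resulting labeling and $P_e$ the law of $(X,Z)$.

Take $e,e'\in A\times A'$ with no common endpoint. The labelings $Y^e$ and $Y^{e'}$ differ at exactly four nodes, and $\Lambda_f(Y^e,Y^{e'})=4$. Their signs differ only at $e$ and $e'$.

Let $\mathcal E_{\{e,e'\}}$ be the event that $e$ and $e'$ are the only edges of $A\times A'$ observed as positive. Under either labeling, it has probability $p(1-p)^{D^2-1}$. Moreover, every value of $X$ in this event has the same probability under both labelings. A minimum of products is at least the product of the minima, so applying (1) at the four nodes gives

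$$\sum_{\omega\in\mathcal E_{\{e,e'\}}}\min\{P_e(\omega),P_{e'}(\omega)\}\ge p(1-p)^{D^2-1}q^4.$$

There are $D^2(D-1)^2/2$ such unordered pairs, and their events are disjoint. By (2),

$$\mathbb E\,\Lambda_f(\hat Y,Y)\ge\frac1{D^2}\cdot\frac{D^2(D-1)^2}{2}\cdot4p(1-p)^{D^2-1}q^4=2\theta q^4.$$

Summing over $f$ proves the bound for nodes.

For signs, replace $\Lambda_f$ by Hamming distance on the edges between $V_x$ and $V_{x'}$. The two hypotheses are now at distance 2, so each $f$ contributes $\theta q^4$. These edge sets are disjoint, and the contributions add. ∎

### 8.3 Proof of Lemma 4

We may assume $\delta\le1$, since $t(\delta)=t(1)$ for larger $\delta$. Let $T$ be the set of endpoints of all $\delta$-surprises, and let $W=(T,Y_T)$. Then $\mathbb E|T|\le2t(\delta)$. We bound $H(W)$ from both sides.

The weights $\delta^{|T|/2}/(1+k\sqrt\delta)^n$ form a probability distribution on partial labelings of $V$. Entropy is at most cross-entropy, so

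$$H(W)\le\tfrac12\mathbb E|T|\log(1/\delta)+n\log(1+k\sqrt\delta)\le t(\delta)\log(1/\delta)+kn\sqrt\delta.\tag{4}$$

Next, fix a value of $M_{<i}$ for which $\varepsilon_i\le\delta$. Then $W$ determines $M_i$. If both ends of edge $i$ lie in $T$, their labels give its sign. Otherwise the edge is not a $\delta$-surprise, and $M_i=\hat M_i$.

Given this value of $M_{<i}$, the mutual information between $W$ and $M_i$ is therefore $h(\varepsilon_i)$. Given any other value, it is nonnegative. The chain rule yields

$$H(W)\ge I(W;M)=\sum_iI(W;M_i\mid M_{<i})\ge\sum_i\mathbb E\big[h(\varepsilon_i)\mathbf 1\{\varepsilon_i\le\delta\}\big].$$

By concavity, $-(1-\varepsilon)\log(1-\varepsilon)\ge\varepsilon\log2$ on $[0,1/2]$. Hence $h(\varepsilon)\ge\varepsilon\log(2/\varepsilon)$ on this interval, and

$$H(W)\ge t(\delta)\log(2/\delta).\tag{5}$$

Comparing (4) and (5) gives $t(\delta)\log2\le kn\sqrt\delta$. ∎

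### 8.4 Proof of Lemma 5

Define

$$\Phi(a,b)=(a+b)\,h\Big(\frac a{a+b}\Big)=a\log\Big(1+\frac ba\Big)+b\log\Big(1+\frac ab\Big),$$

with $\Phi(0,b)=0$. This function is homogeneous of degree one. It increases in each argument, since it is symmetric and $\partial_a\Phi=\log(1+b/a)$.

Given $M_{<i}$, the prediction $\hat M_i$ fails with probability $\varepsilon_i$, and edge $i$ is independently bad with probability $p$. Splitting according to whether $X_i=\hat M_i$ gives

$$\begin{aligned}
H(M_i\mid M_{<i},X_i)&=\mathbb E\big[\Phi\big(\varepsilon_i(1-p),(1-\varepsilon_i)p\big)+\Phi\big(\varepsilon_ip,(1-\varepsilon_i)(1-p)\big)\big]\\
&\le\mathbb E\big[\Phi(\varepsilon_i,p)+p\,\Phi(\varepsilon_i,1/p)\big].
\end{aligned}\tag{6}$$

For fixed $b>0$, the function $a\mapsto\Phi(a,b)/a$ tends to zero at infinity and has derivative $-ba^{-2}\log(1+a/b)$. Thus

$$\Phi(a,b)=\int_0^\infty a\,\mathbf 1\{a\le\delta\}\,\frac b{\delta^2}\log\Big(1+\frac\delta b\Big)\,d\delta.$$

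By Tonelli's theorem and Lemma 4,

$$\begin{aligned}
\sum_i\mathbb E\,\Phi(\varepsilon_i,b)&=\int_0^\infty t(\delta)\frac b{\delta^2}\log\Big(1+\frac\delta b\Big)\,d\delta\\
&\le\frac{kn\sqrt b}{\log2}\int_0^\infty\frac{\log(1+u)}{u^{3/2}}\,du=\frac{2\pi}{\log2}\,kn\sqrt b.
\end{aligned}$$

Apply this to (6) with $b=p$ and $b=1/p$. We obtain

$$H(M\mid X)\le\sum_iH(M_i\mid M_{<i},X_i)\le\frac{4\pi}{\log2}\,k\sqrt p\,n\le19k\sqrt p\,n.\qquad∎$$

### 8.5 Proof of Theorem 1

The upper bound follows from Lemmas 1 and 5.

For the lower bound, let $\ell=\max\{1,\lfloor k/2\rfloor-1\}$, so that $\ell\ge k/5$. We use a known decomposition of the $\ell$-dimensional hypercube (see Fox et al., 2017, Proposition 3.1). Color each edge by its direction and by the parity of its other coordinates. Two distinct edges of one color differ in at least two of those coordinates, so each class is an induced matching. This uses one color if $\ell=1$, and $2\ell\le k-2$ colors otherwise.

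Let $D=\max\{2,\lfloor p^{-1/2}\rfloor\}$. If $p\le1/4$, then

$$D-1\ge\tfrac13p^{-1/2}\qquad\text{and}\qquad(1-p)^{D^2-1}\ge(1-p)^{1/p-1}\ge1/\mathrm e.$$

If $p>1/4$, then $\theta=p(1-p)^3\ge1/16$. In both cases $\theta\ge1/25$ and $D-1\le p^{-1/2}$.

One hypercube has $\ell2^{\ell-1}$ edges and contributes $s=2^\ell(D-1+\ell)$ nodes to $B[D]$. The ratio is

$$\frac{\ell}{2(D-1+\ell)}\ge\frac14\min\{1,\ell\sqrt p\}\ge\frac1{20}\min\{1,k\sqrt p\}.$$

Also $s\le4^\ell/\sqrt p\le2^{k-1}/\sqrt p$, so the assumption on $n$ gives $n\ge2(k+s)$.

Let $B$ consist of $\lfloor(n-k)/s\rfloor$ disjoint hypercubes, and pad $B[D]$ to $n$ nodes. The graph is connected, because every node has a neighbor in the palette. The hypercubes contribute at least $n/2$ nodes, so

$$|F|\ge\tfrac1{40}\min\{1,k\sqrt p\}\,n.$$

Lemmas 2 and 3 now give the lower bound.

For the last assertion, use $R(G)\le qn$ and note that $\log k!\le k2^{k+1}\le k\sqrt p\,n$. ∎

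### 8.6 Proof of Theorem 2

The lower bound is the statement about signs in Lemma 3, applied to the graph of Section 8.5.

For the upper bound, let $C(y)$ be the set of edges on which $M(y)$ and $M(Y)$ differ. Let $S$ be the set of bad edges in $C(\bar Y)$. Passing from $Y$ to $\bar Y$ removes $|S|$ disagreements with $X$ and creates $|C(\bar Y)|-|S|$ new ones. Optimality gives $|C(\bar Y)|\le2|S|$.

Let $\mathcal S_s$ be the family of $s$-edge sets that lie in some $C(y)$ with $|C(y)|\le2s$. This family does not depend on the noise. To describe a member, give its set of endpoints $T$ and the labels $y_T$. These determine the edges of $C(y)$ inside $T$. There are at most $2s$ such edges, and the member is a subset of them.

For $0<\xi\le1$, there are at most $\xi^{-2s}(1+k\xi)^n$ partial labelings on at most $2s$ nodes. Taking $\xi=\sqrt{8p}$ gives

$$\Pr(|S|=s)\le p^s|\mathcal S_s|\le p^s4^s(8p)^{-s}\exp(kn\sqrt{8p})=2^{a-s},\qquad a=\frac{kn\sqrt{8p}}{\log2}.$$

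Hence $\mathbb E|S|\le\sum_{s\ge1}\min\{1,2^{a+1-s}\}\le a+3$. It follows that $\mathbb E|C(\bar Y)|\le2a+6\le9k\sqrt p\,n+6$. ∎

### 8.7 Proof of Theorem 3

**Part (i)** A graph of treewidth at most $w$ has at most $wn$ edges. Thus $H(M\mid X)\le\sum_eH(M_e\mid X_e)\le wn\,h(p)$. Lemmas 1 and 5 give the upper bound.

For the lower bound, let $B$ be a perfect matching of color 3, and take

$$D=\min\big\{w-k,\ \max\{2,\lfloor p^{-1/2}\rfloor\}\big\}.$$

Deleting the palette leaves copies of $K_{D,D}$, so the treewidth is at most $D+k\le w$. As in Section 8.5, $(1-p)^{D^2-1}\ge1/8$, and therefore $\theta\ge D^2p/32$. For large $n$ we can take $|F|\ge n/(4D)$. Lemmas 2 and 3 give error at least $q^4Dp\,n/128$. Finally, $D\ge\frac12\min\{w,p^{-1/2}\}$.

**Part (ii)** We build a block in which one wrong sign causes about $\log(1/p)$ wrong labels. Set

$$\rho=k/q\ge6,\qquad D=\Big\lfloor\frac{w-k}{14}\Big\rfloor,\qquad b=\Big\lfloor\frac{\log(1/p)}{24\log\rho}\Big\rfloor,\qquad N=bD^2.$$

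The assumptions on $w$ give

$$D\ge\frac w{34},\qquad b\ge\frac{\log(1/p)}{48\log\rho}\ge\log_2w.\tag{7}$$

In particular, $D\le2^b$ and $2N\le8^b\le\rho^{3b}$. Hence

$$2Np\,\rho^{21b}\le1.\tag{8}$$

*Gates.* A node of *type* $i\in\{1,2\}$ has list $\{i,3\}$, and is *active* if its label is 3. We also regard $r_i$ as a permanently inactive node of type $i$.

A gate has an input $u$ of type 1 and an input $v$ of type 2. It consists of the edges $uz,vz$ and a new triangle $z,z',o$ with lists $\{1,2,3\}$, $\{1,2\}$ and $\{i,3\}$. The output $o$ may have either type $i$. Suppose all five edges are negative.

- If neither input is active, then $z,o,z'$ have labels $3,i,3-i$.
- If some input is active, then $z$ and $z'$ use labels 1 and 2, so $o$ is active. If exactly one input is active, the labels of $z$ and $z'$ are determined.

So the gate computes OR. When at most one input is active, exactly one labeling of the triangle makes all five edges negative.

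An *OR circuit* on $s$ nodes is a balanced binary tree of gates with an output of type 1. Each input first passes through a gate whose other input is $r_1$ or $r_2$, which converts it to the required type. There are $2s-1$ gates, and each input affects at most $\lceil\log_2s\rceil+1$ of them.

*The block.* Take $b$ copies of $K_{D,D}$, each with one side of type 1 and one of type 2. In copy $j$, put an OR circuit on each side and join the two outputs $a_j,a_j'$ by an edge. Put one more OR circuit on $a_1,\dots,a_b$, and attach $b$ new nodes of type 1 to its output. The block has at most $15bD$ nodes.

Let $G$ consist of as many blocks as fit, sharing one palette, together with padding nodes. After the palette is deleted, each 2-connected piece is a triangle or lies within one biclique and its two circuits. It therefore has at most $14D$ nodes. So $G$ has treewidth at most $14D+k\le w$.

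*The labelings.* In state $Y^0$, no biclique node of the block is active. For each of its $N$ biclique edges $e$, state $Y^e$ activates exactly the two ends of $e$ among the biclique nodes. Extend each state so that all gate edges are negative and the $b$ attached nodes copy the final output. Every edge $a_ja_j'$ is then positive. The signs of $Y^e$ and $Y^0$ differ only at $e$. Since $D\le2^b$, each of the three circuits involved changes in at most $b+1$ gates. Thus

$$b\le d(Y^e,Y^0)\le2+b+9(b+1)\le21b.\tag{9}$$

Any choice of states for the blocks is identifiable. To see this, take a normalized labeling with the same signs. In a biclique with a positive edge, its two ends are active and force all other nodes to be inactive. In a biclique without one, the two sides cannot both contain an active node. The positive edge $a_ja_j'$ then forces both sides to be inactive. Every circuit has at most one active input, so all remaining labels are determined.

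*The error.* Independently in each block, choose $Y^0$ with probability $1/2$ and each $Y^e$ with probability $1/(2N)$. Fix a block and condition on the states of the others. Let $P_0$ and $P_e$ be the resulting laws of the observations.

Let $\mathcal E_e$ be the event that $e$ is the only biclique edge of this block observed as positive. Changing one label changes the likelihood of $Z$ by a factor of at most $\rho$. By (8) and (9), every $\omega\in\mathcal E_e$ satisfies

$$\frac{P_e(\omega)}{P_0(\omega)}\ge\frac{1-p}{p}\,\rho^{-21b}\ge N.$$

The events $\mathcal E_e$ are disjoint. By (2) and (9), the expected error in the block is at least

$$\sum_e\frac b2P_0(\mathcal E_e)=\frac b2Np(1-p)^{N-1}\ge\frac{bNp}4,$$

where we used $Np\le1/2$. For large $n$ there are at least $n/(30bD)$ blocks. Hence $R(G)\ge bDp\,n/120$, and (7) completes the proof. ∎
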